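# Signed Labels for Record Matching: Optimal Error-Rate Estimation and Equalized Odds Without Ground Truth

Claude

*Autonomous unpublished manuscript*

## Abstract

A matching score satisfies equalized odds (EOD) at every threshold when its distributions on matches and on non-matches are the same for all groups. Checking or enforcing this appears to require match labels. The known guarantee for label-free calibration contains a term as large as the matcher's own error rate.

We show that, for duplicate-free files, the competition among a record's candidates can replace labels. Count each record's high-scoring candidates, and let $z\le 0$ be the largest real root of the generating polynomial of these counts. Give each pair a label proportional to $z^R$, where $R$ is its number of high-scoring rivals. These *signed labels* cancel the non-matches at all scores at once. They require no separation of the classes, no parametric model, and no independence between attributes.

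Suppose that each of $n$ records expects at most $d$ false candidates, at most $\lambda$ of them high-scoring, and has a high-scoring true match with probability $p$. Let $\Delta$ measure how the match score depends on how common the record is. Up to a polynomial in $\lambda$, signed labels estimate the group-wise true and false positive rate curves with error

$$
d\left(\frac{e^{\lambda/(2p^2)}}{\sqrt n}+e^{\lambda/p}\,\Delta\right).
$$

They also yield a post-processing that approaches EOD with asymptotically minimal distortion. We prove matching lower bounds for both terms, including both exponents.

## 1. Introduction

Record matching links the records in two files that describe the same entity. A modern matcher assigns a score to each candidate pair and leaves the choice of threshold to its users. A fairness guarantee should therefore cover every threshold.

Moslemi and Milani [1] measure *score bias* by integrating the gap between groups over all thresholds. They ask for the fair score closest to a given one, computed from unlabeled pairs. For demographic parity they align the score distributions of the groups. Equal opportunity (EO) and equalized odds (EOD) are harder, because they condition on the unknown label. Their algorithm `C-Calib` guesses labels by thresholding, and its bias bound contains the best achievable thresholding error $\varepsilon^\star$. That term does not shrink with more data.

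The underlying problem is older than fairness. Estimating the error rates of a linkage without labels goes back to Fellegi and Sunter [2]. The next example shows why a sample of pairs is not enough, and where the missing information lies.

**Example 1.** A matcher outputs 0.9 or 0.1, and every record has its true match among its candidates. In the majority group, the match scores 0.9 with probability 0.9. Each record also has Poisson numbers of high and low false candidates, with means 0.1 and 2.9. In the minority group, these three numbers are 0.6, 0.4 and 2.6.

Both groups average one high and three low candidates per record. Their score distributions coincide, so distributional alignment has nothing to correct. Yet the true positive rates differ by 0.3 at every threshold in $(0.1,0.9]$. Two identical groups would produce the same score distributions, so no method based on independent unlabeled scores can detect this bias.

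Grouping the pairs by record reveals it. About 9% of majority records have no high candidate, against 27% of minority records. ∎

Per-record counts have been used before. Blakely and Salmond [3] treat all records as equally easy to confuse with others. Dasylva, Goussanou and coauthors [4, 5, 6] allow finitely many latent classes of records, and prove identifiability and consistency for that mixture. We let every record have its own unknown population of look-alikes. We then ask how accurately any method can recover the error rates in finite samples.

Our contributions are the following.

**(1) Signed labels.** The generating function of the candidate counts has exactly one real zero, whatever the look-alikes are. Powers of this zero are unbiased substitutes for the true labels (Theorem 1). The condition is that, within strata chosen by the user, the match score does not depend on how common the record is.

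**(2) Finite-sample rates.** The resulting estimator attains the error displayed in the abstract (Theorem 2). The bound allows the condition to fail by $\Delta$, and it accounts for candidate lists that share records. It has no term in $\varepsilon^\star$, and it can vanish even when the precision of every threshold tends to zero.

**(3) Label-free calibration.** A linear program built on signed labels achieves EOD at all thresholds, up to the estimation error. Its distortion approaches that of the best exactly fair post-processing (Theorem 3).

**(4) Optimality.** We prove lower bounds with the same dependence on $n$, $d$ and $\Delta$, and the same two exponents (Theorem 4). For fixed $\lambda$ and $\Delta=0$, label-free auditing is possible exactly when $d=o(\sqrt n)$. The largest tolerable $\lambda$ is of order $\log n$.

Sections 2 and 3 give the model and the problem. Section 4 constructs the labels, and Section 5 uses them for calibration. Section 6 proves the lower bounds. Section 7 discusses related work, and Section 8 concludes.

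## 2. Preliminaries

### 2.1 Record Matching

An *entity* is a pair $(r,t)$ of a left record and a right record, either of which may be absent. The entities form a Poisson process $\mathcal E$ with an arbitrary finite intensity $\rho$. In other words, there is a Poisson number of independent entities, and neither file contains duplicates. Let $\rho_L$ and $\rho_R$ be the intensities of left and right records.

A fixed blocking rule decides from $r$ and $t$ whether they form a *candidate pair*. A candidate pair has a *mark* $m(r,t)\in\mathbb M=\{a,b\}\times[0,1]$, consisting of its group and its score $s(r,t)$. Its label is $Y=1$ if both records come from the same entity, and $Y=0$ otherwise.

Fix a level $\gamma$. Marks in $\mathbb S=\{a,b\}\times[\gamma,1]$ are *strong*, and the others are *weak*. The level need not separate the classes.

Each left value $r$ determines two measures on $\mathbb M$:

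- The *match measure* $M_r(B)$ is the probability, given $r$, that its own entity supplies a candidate with mark in $B$.
- The *crowd* $\Lambda_r(B)=\rho_R\{t:(r,t)\text{ is a candidate with mark in }B\}$ is the expected number of false candidates with mark in $B$.

We write $\lambda_r=\Lambda_r(\mathbb S)$.

The left values are divided into $H$ observed *strata*, for example by the sensitive attribute and by which fields are missing. Stratum $h$ has expected size $n_h$. Put $n=\min_h n_h$ and $\bar n=\sum_h n_h$.

### 2.2 Fairness Measures

The expected numbers of matching and non-matching candidates per left record are described by

$$
\mu_1=\frac1{\bar n}\int M_r\,\rho_L(dr),\qquad \mu_0=\frac1{\bar n}\int\Lambda_r\,\rho_L(dr).
$$

Let $P$ be $\mu_0+\mu_1$, normalized to a probability. Let $P_{g,y}$ be the score distribution obtained by restricting $\mu_y$ to group $g$ and normalizing. Then $\mathrm{TPR}_g(\theta)=P_{g,1}[\theta,1]$ and $\mathrm{FPR}_g(\theta)=P_{g,0}[\theta,1]$.

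A *post-processing* is a pair $K=(K_a,K_b)$ of Markov kernels on $[0,1]$. It replaces a score $s$ in group $g$ by $\hat s\sim K_g(s,\cdot)$. Following [1], define

$$
\mathrm{EOD}_\theta(K)=\sum_{y=0}^1\big|(P_{a,y}K_a-P_{b,y}K_b)[\theta,1]\big|,
$$

$$
\mathit{bias}(K)=\int_0^1\mathrm{EOD}_\theta(K)\,d\theta,\qquad \mathit{risk}(K)=\mathbb E_P|\hat s-s|.
$$

We write $\mathit{bias}(s)$ for the bias of the unchanged score. The term $y=1$ alone gives the EO bias. For a signed or complex measure $\xi$, $\|\xi\|_1$ is the total mass of $|\xi|$.

### 2.3 Poisson Processes

We use two standard results [7, Theorems 4.1 and 18.7]. The *Mecke equation* states that, for nonnegative or integrable $f$,

$$
\mathbb E\sum_{e\in\mathcal E}f(e,\mathcal E)=\int\mathbb E f(e,\mathcal E+\delta_e)\,\rho(de).
$$

The *Poincaré inequality* states that, for square-integrable $\Phi$,

$$
\operatorname{Var}\Phi(\mathcal E)\le\int\mathbb E|\nabla_e\Phi|^2\,\rho(de),\qquad \nabla_e\Phi=\Phi(\mathcal E+\delta_e)-\Phi(\mathcal E).
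$$

## 3. Problem Definition

**Definition 1 (Label-free algorithm).** A label-free algorithm receives the identifier and stratum of every left record, and the set $D$ of candidate pairs. Each pair comes with its mark and its two identifiers. Identifiers carry no information about record values or entities.

As in [1], the algorithm works only with black-box scores. Its additional knowledge is how the pairs are attached to records.

**Definition 2 (Label-free FairScore).** Let $\mathrm{OPT}=\inf\{\mathit{risk}(K):\mathit{bias}(K)=0\}$. The *auditing* problem is to estimate $\mathit{bias}(s)$ with a label-free algorithm. The *calibration* problem is to output a $K$ with small bias and with risk close to $\mathrm{OPT}$.

This is the EOD case of the FairScore problem of [1], taken over possibly randomized functions of the score and the group. The benchmark $\mathrm{OPT}$ has full knowledge of the labeled distribution.

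## 4. Label Estimation Using Rivals

Let $N(r)$ be the number of strong candidates of a left record $r$. The *rivals* of a pair $(r,t)$ are the other strong candidates of $r$. Their number is

$$
R(r,t)=N(r)-\mathbf 1\{m(r,t)\in\mathbb S\}.
$$

The rivals of a match are all look-alikes. The rivals of a non-match are look-alikes and, with some probability $p$, the true match. Weighting a pair by $z^R$ therefore gives non-matches an extra factor $1-p+pz$ on average. A suitable $z\le0$ makes this factor zero.

### 4.1 `SignLabel` Algorithm

**Algorithm 1: `SignLabel`.** In each stratum:

1. Form the polynomial $G(z)=\sum_r z^{N(r)}$, where $0^0=1$.
2. Find its largest real root $\hat z$.
3. Give each candidate pair the label
$$
\hat Y(r,t)=\frac{G(1)}{(1-\hat z)\,G'(\hat z)}\;\hat z^{\,R(r,t)}.
$$

If a step is undefined, return arbitrary labels.

The labels give the estimates

$$
\hat\mu_1=\frac1{\bar n}\sum_D\hat Y\,\delta_m,\qquad \hat\mu_0=\frac1{\bar n}\sum_D(1-\hat Y)\,\delta_m.
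$$

We obtain $\hat P$ and $\hat P_{g,y}$ from these as in Section 2.2, and the unknown $\bar n$ cancels. Each $\hat P_{g,y}$ is a signed measure of total mass one.

**Example 2.** Among 50 left records, suppose that 6, 27, 13 and 4 records have 0, 1, 2 and 3 strong candidates. Then

$$
G(z)=6+27z+13z^2+4z^3=(1+4z)(6+3z+z^2),
$$

so $\hat z=-1/4$. Pairs with 0, 1, 2 and 3 rivals receive the labels $32/17$, $-8/17$, $2/17$ and $-1/34$. The labels of the 65 strong pairs sum to 40, the estimated number of matches among them.

Now give every record one additional weak false candidate. The new labels sum to a multiple of $G(\hat z)=0$, so the estimated number of matches is unchanged. ∎

### 4.2 Theoretical Analysis of `SignLabel`

Within a stratum, an expectation over $r$ refers to $\rho_L$ restricted to that stratum and normalized. We use the following assumptions.

- *Assumption 1.* Each stratum has a sub-probability measure $M$ with $M(\mathbb S)\ge p>0$ and $\mathbb E\big\|\mathbb E[M_r\mid\Lambda_r]-M\big\|_1\le\Delta$.
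- *Assumption 2.* For some $1\le\lambda\le d$, every left value has $\Lambda_r(\mathbb M)\le d$ and $\lambda_r\le\lambda$. The same holds with the two files exchanged.
- *Assumption 3.* Both $\mu_0$ and $\mu_1$ give mass at least $\beta>0$ to each group.

Assumption 1 places no model on the crowds. For an example with $\Delta=0$, let the strata be the groups, and suppose that within each stratum:

- the right record is the left record plus noise that leaves the sensitive attribute intact;
- the noise, and the presence of the right record, are independent of the left record;
- blocking and scoring depend only on the difference of the two records.

Then $M_r$ is constant in each stratum. Value frequencies may be arbitrarily skewed, and both the fields and their errors may be arbitrarily dependent.

Throughout, $C$ and $c$ are positive constants that depend only on $p$ and $\beta$. The symbol $\lesssim$ hides a factor $C\lambda^C$.

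Fix a stratum $h$, and put $p_h=M(\mathbb S)$ and $z_0=1-1/p_h$. With sums taken over that stratum, define

$$
\hat G(z)=\frac{G(z)}{n_h},\qquad F_z=\frac1{n_h}\sum_{(r,t)}z^{R(r,t)}\delta_{m(r,t)},\qquad L(z)=\mathbb E\,e^{(z-1)\lambda_r}.
$$

Note that $F_z(\mathbb S)=\hat G'(z)$.

**Theorem 1 (Identification).** *Suppose Assumption 1 holds with $\Delta=0$. Then $z_0$ is the only real zero of $\mathbb E\hat G$, and $L(z_0)=(1-z_0)\,\mathbb E\hat G'(z_0)>0$. For every bounded function $\varphi$ on $\mathbb M$,*

$$
\mathbb E\sum_{(r,t)}\frac{z_0^{R(r,t)}}{L(z_0)}\,\varphi(m(r,t))=\mathbb E\sum_{(r,t)}Y(r,t)\,\varphi(m(r,t)).
$$

*Proof.* By the Mecke equation, the candidate list of a record with value $r$ has two independent parts. One is at most a single mark drawn from $M_r$. The other is a Poisson process with intensity $\Lambda_r$. Hence

$$
\mathbb E\hat G(z)=\mathbb E\Big[\big(1+(z-1)M_r(\mathbb S)\big)e^{(z-1)\lambda_r}\Big].\tag{1}
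$$

The rivals of the true match are the strong Poisson points. For a false candidate, apply the Mecke equation again. Its rivals are an independent $\mathrm{Poisson}(\lambda_r)$ number of points, together with the true match if that is strong. Therefore

$$
\mathbb EF_z=\mathbb E\Big[\Big(M_r+\big(1+(z-1)M_r(\mathbb S)\big)\Lambda_r\Big)e^{(z-1)\lambda_r}\Big].\tag{2}
$$

Both integrands are affine in $M_r$, with coefficients determined by $\Lambda_r$. We may thus replace $M_r$ by $\mathbb E[M_r\mid\Lambda_r]$, which equals $M$ when $\Delta=0$. Since $1+(z-1)p_h=p_h(z-z_0)$,

$$
\mathbb E\hat G(z)=p_h(z-z_0)L(z),\qquad \mathbb EF_z=L(z)M+p_h(z-z_0)\,\mathbb E\big[\Lambda_re^{(z-1)\lambda_r}\big].\tag{3}
$$

The function $L$ is positive on the real line, and $M=\mathbb EM_r$. All claims follow. ∎

We now turn to finite samples. Divide $[0,1]$ into $k$ equal intervals $B_1,\dots,B_k$, called *cells*.

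**Theorem 2 (Estimation).** *Under Assumptions 1–3, there is a constant $C$ for which the following holds. For $\delta\in(0,1)$, let*

$$
\varepsilon_k=C\lambda^C\,d\left(e^{\lambda/(2p^2)}\sqrt{\frac{kH}{\delta n}}+e^{\lambda/p}\Delta\right).
$$

*(a) If $\varepsilon_1\le1$, then with probability at least $1-\delta$,*

$$
\int_0^1\big|\hat P_{g,y}[\theta,1]-P_{g,y}[\theta,1]\big|\,d\theta\le\varepsilon_1\quad\text{for all }g,y.
$$

*In particular, the plug-in estimate of $\mathit{bias}(s)$ has error at most $4\varepsilon_1$.*

*(b) If $\varepsilon_k\le1$, then with probability at least $1-\delta$, the cell histograms of $\hat P$ and of every $\hat P_{g,y}$ are within $\ell_1$ distance $\varepsilon_k$ of the true ones.*

Different candidate lists can share right records, so they are dependent. The next lemma controls this.

**Lemma 1.** *Let $1/\lambda\le\zeta\le1+1/p$ and $V=\mathbb Ee^{(\zeta^2-1)\lambda_r}$. For complex $z$ with $|z|\le\zeta$, and for $|\varphi|\le1$,*

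$$
\operatorname{Var}F_z(\varphi)\lesssim d^2V/n_h,\qquad \operatorname{Var}\hat G(z)\lesssim V/n_h.
$$

*Proof.* After multiplication by $n_h$, each statistic has the form $\Phi=\sum_r f(\text{list of }r)$. For a list of $\deg$ marks, $N$ of them strong:

- $|f|\lesssim(1+\deg)\zeta^N$;
- appending a weak mark changes $f$ by at most $\zeta^N$;
- appending a strong mark changes $f$ by $\lesssim(1+\deg)\zeta^N$.

For a value on either side, let $\deg(\cdot)$ and $N(\cdot)$ count its candidates and strong candidates in $\mathcal E$. Write $r'\sim t$ for a candidate pair, and $r'\approx t$ for a strong one, with $r'$ in the stratum.

Adding an entity $e=(r,t)$ creates at most one list and appends $t$ to others. By Cauchy–Schwarz,

$$
|\nabla_e\Phi|^2\lesssim(1+\deg r)^2\zeta^{2N(r)}+\deg t\sum_{r'\sim t}\zeta^{2N(r')}+N(t)\sum_{r'\approx t}(1+\deg r')^2\zeta^{2N(r')}.
$$

The first term occurs only if $r$ lies in the stratum, and the others only if $t$ is present.

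Apply the Mecke equation to the two sums. The inserted entity raises each count by at most one, and multiplies $\zeta^{2N(r')}$ by at most $C$.

Weighting the law of $\mathcal E$ by $\zeta^{2N(r')}$ produces the factor $e^{(\zeta^2-1)\lambda_{r'}}$ and a new Poisson process. Its intensity is multiplied by $\zeta^2$ on the entities counted by $N(r')$, so it is at most $C\rho$. Under this law, degrees are Poisson with mean at most $Cd$, and strong degrees are Poisson with mean at most $C\lambda$.

The expectations of the three terms are therefore bounded, up to $\lesssim$, by

$$
d^2e^{(\zeta^2-1)\lambda_r},\qquad d\int_{r'\sim t}e^{(\zeta^2-1)\lambda_{r'}}\rho_L(dr'),\qquad d^2\int_{r'\approx t}e^{(\zeta^2-1)\lambda_{r'}}\rho_L(dr').
$$

For fixed $r'$, the sets $\{t:r'\sim t\}$ and $\{t:r'\approx t\}$ have $\rho_R$-measure at most $d$ and $\lambda$. Integrating over $e$, the Poincaré inequality gives $\operatorname{Var}\Phi\lesssim n_hd^2V$.

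For $\hat G$, we may first discard all weak candidates, which replaces $d$ by $\lambda$. ∎

*Proof of Theorem 2.* For (b), use the seminorm $\|\xi\|=\sum_{g,j}|\xi(\{g\}\times B_j)|$. For (a), set $k=1$ and use

$$
\|\xi\|=\sum_g\Big(|\xi(\{g\}\times[0,1])|+\int_0^1|\xi(\{g\}\times[\theta,1])|\,d\theta\Big).
$$

Both satisfy $\|\xi\|\le2\|\xi\|_1$. For a random measure $\xi$, both also satisfy

$$
\mathbb E\|\xi\|^2\le16k\sup_{|\varphi|\le1}\mathbb E|\xi(\varphi)|^2.\tag{4}
$$

In case (a), this is Minkowski's inequality. In case (b), apply Cauchy–Schwarz, and note that $\sum_{g,j}|\xi(\{g\}\times B_j)|^2$ is the average of $|\xi(\varphi)|^2$ over all assignments $\varphi$ of signs to these $2k$ sets.

*Noise against signal.* We claim that for real $z\le0$,

$$
\mathbb Ee^{(z^2-1)\lambda_r}\le e^{\lambda(1-z)^2}L(z)^2.\tag{5}
$$

We use $L(z)\ge e^{(z-1)\lambda}$. If $z\ge-1$, Jensen's inequality bounds the left side by $L^{1+z}=L^2L^{-(1-z)}$, which gives (5). If $z<-1$, the left side is at most $e^{(z^2-1)\lambda}$, and (5) follows from $z^2-1+2(1-z)=(1-z)^2$.

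*Uniform control.* Let $I=[z_0-1/\lambda,\,0]$. On $I$ we have $e^{\lambda(1-z)^2}\le Ce^{\lambda/p^2}$ and $1/L(z)\le Ce^{\lambda/p}$.

Cover $I$ by at most $C\lambda$ intervals of radius $1/(2\lambda)$, with centers $z_i\in I$. On each of them, $L$ varies by a bounded factor. By Cauchy's formula, $\|F_z-\mathbb EF_z\|$ on such an interval is at most twice its average over the complex circle of radius $1/\lambda$ about $z_i$.

On that circle, apply Lemma 1 with $\zeta=|z_i|+1/\lambda$, noting that $\lambda(\zeta^2-z_i^2)\le C$. Together with (4) and (5), this gives

$$
\mathbb E\sup_{z\in I}\frac{\|F_z-\mathbb EF_z\|^2}{L(z)^2}\lesssim\frac{kd^2e^{\lambda/p^2}}n.
$$

The same bound holds for $F_z(\mathbb S)$. It holds for $\hat G(z)$ without the factor $d^2$.

By (1), (2) and Assumption 1, the two identities in (3) hold on $I$ up to errors $C\Delta$ and $Cd\Delta$, the latter in $\|\cdot\|_1$.

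Put $\varepsilon=\varepsilon_k/C_1$ for a large constant $C_1$, and then take the constant in $\varepsilon_k$ large enough. By Markov's inequality, with probability at least $1-\delta/H$, the following hold for all $z\in I$:

$$
\Big|\frac{\hat G(z)}{L(z)}-p_h(z-z_0)\Big|\le\frac\varepsilon d,\tag{6}
$$

$$
\Big\|\frac{F_z}{L(z)}-M\Big\|+\Big|\frac{F_z(\mathbb S)}{L(z)}-p_h\Big|\le\varepsilon+3d|z-z_0|,\tag{7}
$$

$$
|\hat G(1)-1|+\|F_1-\mathbb EF_1\|\le\varepsilon.\tag{8}
$$

For (8), we used Lemma 1 with $\zeta=1$.

*The root.* Since $d\ge\lambda$ and $\varepsilon$ is small, the point $z_0-2\varepsilon/(pd)$ lies in $I$. By (6), $\hat G$ is negative there, and it is positive at every $z\in I$ with $z\ge z_0+2\varepsilon/(pd)$. It is also positive on $(0,\infty)$, being a nonzero polynomial with nonnegative coefficients. Thus $\hat z$ exists, lies in $I$, and satisfies $|\hat z-z_0|\le2\varepsilon/(pd)$.

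*The labels.* Within the stratum,

$$
\frac1{n_h}\sum\hat Y\delta_m=\hat G(1)\,\frac{F_{\hat z}/L(\hat z)}{(1-\hat z)\,F_{\hat z}(\mathbb S)/L(\hat z)}.
$$

By (7), the numerator is within $C\varepsilon$ of $M$. The denominator is within $C\varepsilon$ of $(1-z_0)p_h=1$. Also, $\|M-\mathbb EM_r\|_1\le\Delta\le\varepsilon$.

Use (8), take a union bound, and average over the strata with weights $n_h/\bar n$. This gives $\|\hat\mu_1-\mu_1\|\le C\varepsilon$. By (8), the same holds for $\hat\mu_0+\hat\mu_1$, and hence for $\hat\mu_0$.

Both seminorms control the mass of each group, and the true masses are at least $\beta$. Normalization therefore multiplies the errors by at most $C/\beta$. For large $C_1$, the result is at most $\varepsilon_k$. ∎

Individual matches need not be recognizable. Take $\Delta=0$ and $\lambda=\frac12p^2\log n$, with $d$ polylogarithmic in $n$. The error is then $n^{-1/4+o(1)}$, even if every record expects $\lambda$ look-alikes with the maximum score.

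## 5. Score Calibration Using Signed Labels

A signed label is meaningful only in an average, so we cannot assign a pair to a class as `C-Calib` does. We instead choose one kernel per group that aligns both class-conditional distributions at once.

### 5.1 `S-Calib` Algorithm

Let $c_j$ be the midpoint of $B_j$. We identify distributions with their histograms, written as row vectors.

**Algorithm 2: `S-Calib`**, with $k$ cells and slack $\eta$.

1. Run `SignLabel`, and compute $\hat P$ and $\hat P_{g,y}$.
2. Find $k\times k$ stochastic matrices $K_a,K_b$ that minimize
$$
\sum_{g,i,j}\hat P(\{g\}\times B_i)\,K_g(i,j)\,|c_i-c_j|
$$
subject to $\|\hat P_{a,y}K_a-\hat P_{b,y}K_b\|_1\le2\eta$ for $y=0,1$.
3. Given a query pair in group $g$ with score in $B_i$, return $c_j$ with probability $K_g(i,j)$.

Step 2 is a linear program of the kind used in supervised post-processing [8, 9]. A constant output is always feasible. At query time, only the group and the score are needed.

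### 5.2 Theoretical Analysis of `S-Calib`

Let $\sigma_g=P_{g,0}+P_{g,1}$ and $f_g=dP_{g,1}/d\sigma_g$. Let $\bar f_g$ be the $\sigma_g$-average of $f_g$ on each cell. The discretization error is

$$
\omega_k=\max_g\int|f_g-\bar f_g|\,d\sigma_g.
$$

For any fixed distributions, $\omega_k\to0$, because continuous functions are dense in $L^1(\sigma_g)$. It is $O(1/k)$ when $f_g$ is Lipschitz, and it is zero when each cell contains at most one possible score.

**Theorem 3 (Calibration).** *Suppose Assumptions 1–3 hold and $\varepsilon_k\le\min(1,\eta)$. With probability at least $1-\delta$, the output $\hat K$ of `S-Calib` satisfies*

$$
\sup_\theta\mathrm{EOD}_\theta(\hat K)\le4\eta.
$$

*If also $\eta\ge\varepsilon_k+\omega_k$, then on the same event,*

$$
\mathit{risk}(\hat K)\le\mathrm{OPT}+2/k+2\eta.
$$

*Proof.* Work on the event of Theorem 2(b).

*Bias bound.* Stochastic matrices contract the $\ell_1$ norm. For each $y$, the true output distributions of the two groups are therefore within $2\eta+2\varepsilon_k\le4\eta$. They differ on any event by at most half of this. Summing over $y$ gives the claim.

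*Risk bound.* Let $K^*$ have zero bias. Define $\bar K_g(i,j)$ as the $\sigma_g$-average of $K_g^*(\cdot,B_j)$ over $B_i$, with arbitrary rows on null cells.

The measures $\bar f_g\sigma_g$ and $(1-\bar f_g)\sigma_g$ have the same histograms as $P_{g,1}$ and $P_{g,0}$, and are within $\omega_k$ of them. For these measures, $K^*$ and $\bar K$ give the same joint law of input cell and output cell. Under $P_{g,y}$, the two joint laws thus differ by at most $\omega_k$ in $\ell_1$.

It follows that the estimated gaps of $\bar K$ are at most $2\omega_k+2\varepsilon_k\le2\eta$, so $\bar K$ is feasible. Its objective value under $P$ is at most $\mathit{risk}(K^*)+1/k+\omega_k$.

Optimizing under $\hat P$ instead of $P$ loses at most $2\varepsilon_k$. Replacing input midpoints by actual scores adds at most $1/(2k)$. Taking the infimum over $K^*$ completes the proof. ∎

For fixed $\lambda$ and $d$, and $\Delta=0$, any fixed grid with $\eta=\varepsilon_k$ gives bias $O(n^{-1/2})$. For Lipschitz $f_g$, taking $k\asymp n^{1/3}$ makes both the bias and the excess risk $O(n^{-1/3})$. Neither statement requires $\varepsilon^\star=0$.

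## 6. Limits of Label-Free Auditing and Calibration

### 6.1 Lower Bounds

**Theorem 4 (Optimality).** *Fix $p\in(0,1)$, $\gamma\in(1/2,1]$ and $\beta\le1/10$. For each $\lambda\ge1$, there is $u_0=u_0(p,\lambda)>0$ with the following property. Let $d\ge C\lambda^2$, $n\ge1$ and $\Delta\ge0$, and put*

$$
\varepsilon_-=c\max\left\{\min\Big(u_0,\ \frac{d\,e^{\lambda/(2p^2)}}{\sqrt n}\Big),\ \ \min\Big(1,\ \frac{d\,e^{\lambda/p}}\lambda\Big(\Delta+\frac1n\Big)\Big)\right\}.
$$

*Consider instances that satisfy Assumptions 1–3, with two strata and with scores in $\{0,\frac12,1\}$.*

*(a) Every label-free estimator of $\mathit{bias}(s)$ has, on some such instance, error at least $\varepsilon_-$ with probability at least $1/3$.*

*(b) Every label-free calibration algorithm has, on some such instance, bias at least $\varepsilon_-$ or risk above $\mathrm{OPT}+1/128$, with probability at least $1/3$.*

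Together with Theorems 2 and 3, this has three consequences for $d\ge C\lambda^2$.

- **The rate is optimal.** Suppose the first term of the rate in the abstract is at most $u_0$, and the second is at most one. Then that rate is the minimax auditing error, up to a factor $C\lambda^C$. The same holds for calibration on these instances once $\varepsilon_{512}\le1/512$: they have $\omega_{512}=0$, so Theorem 3 applies with $k=512$ and $\eta=\varepsilon_{512}$.
- **The limit on all look-alikes is $\sqrt n$.** For fixed $\lambda$ and $\Delta=0$, the minimax auditing error has order $\min(1,d/\sqrt n)$.
- **The limit on strong look-alikes is $\log n$.** Let $\Delta=0$ and let $d$ be polylogarithmic. The error vanishes if $\limsup\lambda/\log n<p^2$. It is bounded below by a constant if $\lambda\ge p\log n$.

### 6.2 Reduction to Candidate Lists

Index the scores $1,\frac12,0$ by $j=0,1,2$. Put $q=(1-p)/3$ and

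$$
m_u=(p,\ q+u,\ q-u),\qquad 0\le u\le q.
$$

A *list model with parameter $u$* is a distribution on pairs $(M,v)$, where $M\in\{m_u,0\}$ and $v\in[0,\lambda]\times[d/8,d/3]^2$. We require $v_0>0$ whenever $M\neq0$. The model generates a count vector in $\mathbb N^3$ by adding at most one point, drawn from $M$, to independent $\mathrm{Poisson}(v_j)$ counts. We call $\Pr(M=0)$ its *orphan fraction*.

**Lemma 2.** *Suppose two list models, with parameters $0$ and $u$, have orphan fractions at most $\min(\Delta,1/2)$. Suppose that samples of $\mathrm{Poisson}(n)$ independent lists from the two models are within total variation distance $1/4$. Then both parts of Theorem 4 hold with $u/8$ in place of $\varepsilon_-$.*

*Proof.* We first realize a list model as a stratum. For each value of $M$, replace $v$ by its conditional mean on a fine finite partition. This leaves finitely many types $(M,v)$, and changes the law of a list arbitrarily little.

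Split a type with expected size $n'$ into $J$ left values of intensity $n'/J$. Give each left value three private right values, one per score, as its only candidates. Its entity carries the $j$th of them with probability $M_j$. Add right-only entities at that value with intensity $v_j-M_jn'/J$, which is nonnegative for large $J$.

Then $M_r=M$ and $\Lambda_r=v$, and Assumptions 1 and 2 hold. As $J\to\infty$, the probability that some left value repeats tends to zero. The data therefore converge in total variation to $\mathrm{Poisson}(n)$ independent lists.

Now use one stratum per group. Instance 0 uses the first model for both groups. Instance $u$ uses the second model for group $a$, and the first for group $b$. Assumption 3 holds in both. With fine enough approximations, the two data distributions are within $1/3$ in total variation.

The bias of a score is at least the difference between its mean values on the matches of the two groups. Thus $\mathit{bias}(s)$ is zero in instance 0, and at least $u/2$ in instance $u$. This proves (a).

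For (b), let $\bar s(x)$ be the mean of $K_a(x,\cdot)$. In instance 0, $\mathrm{OPT}=0$, and the marks $(a,0)$ and $(a,\frac12)$ each have probability at least $(d/8)/(2d+2)\ge1/32$. Risk at most $1/128$ therefore forces $\bar s(\frac12)-\bar s(0)\ge1/4$.

For such a $K$, passing to instance $u$ raises the mean output on the matches of group $a$ by at least $u/4$. Group $b$ is unchanged. So if $K$ also has bias below $u/8$ in instance 0, it has bias above $u/8$ in instance $u$. An algorithm that succeeds on instance 0 with probability above $2/3$ must then fail on instance $u$ with probability above $1/3$. ∎

### 6.3 Proof of Theorem 4

The idea is that the first arrival of a Poisson process can pass for a true match. We first express this as an identity.

For every real $v$, let $\pi_v(x)=e^{-v}v^x/x!$ for $x\in\mathbb N$. This is a signed sequence when $v<0$. For $v\in\mathbb R^3$, let $\Pi_v=\pi_{v_0}\otimes\pi_{v_1}\otimes\pi_{v_2}$.

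Let $S_j$ shift a measure on $\mathbb N^3$ up by one in coordinate $j$. Adding a point drawn from $m_u$ is the Markov operator

$$
A_u=\mathrm{Id}+\sum_j(m_u)_j(S_j-\mathrm{Id})=q\,\mathrm{Id}+pS_0+(q+u)S_1+(q-u)S_2.
$$

Since $\partial_{v_j}\Pi_v=(S_j-\mathrm{Id})\Pi_v$, the derivative of $e^{-\tau}\Pi_{v-\tau m_u}$ in $\tau$ is $-e^{-\tau}A_u\Pi_{v-\tau m_u}$. Hence, for all $T\ge0$,

$$
\Pi_v=A_u\int_0^Te^{-\tau}\Pi_{v-\tau m_u}\,d\tau+e^{-T}\Pi_{v-Tm_u}.\tag{9}
$$

We use (9) with $T=\lambda/p$ and with $T=\lambda/p^2$. In both cases, $d\ge C\lambda^2$ ensures $T\le d/8$ and $T^2\le d$.

Let $\psi$ be a probability density supported in $[d/4,d/3]^2$, obtained by rescaling the square of a fixed smooth bump function. Put $\dot\psi=(\partial_2-\partial_1)\psi$. Then

$$
\int\dot\psi=0,\qquad\int|\dot\psi|\le\frac Cd,\qquad\int\frac{\dot\psi^2}\psi\le\frac C{d^2}.
$$

Finally, let $Q=\int\psi(w)\,\Pi_{(\lambda,w)}\,dw$.

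**The dependence term.** Take $T=\lambda/p$, and average (9) over $v=(\lambda,w)$ with $w\sim\psi$. For $i\in\{0,u\}$, this gives

$$
Q=(1-e^{-T})\,W_i+e^{-T}\int\psi_i(w)\,\Pi_{(0,w)}\,dw.
$$

Here $W_i$ is the law of a list model with parameter $i$ and no orphans, and $\psi_i(w)=\psi\big(w+T(q+i,q-i)\big)$. We read the last term as a population of orphans.

The two shifts differ by $Tu(1,-1)$, so $\|\psi_0-\psi_u\|_1\le CTu/d$. Subtract the common part $e^{-T}\int\min(\psi_0,\psi_u)\,\Pi_{(0,w)}\,dw$ from both representations, and renormalize. We obtain list models with parameters $0$ and $u$ that generate *exactly the same law*. Their common orphan fraction satisfies

$$
\alpha\le\min\big(e^{-1},\ C\lambda ue^{-\lambda/p}/d\big).
$$

Let $u$ be a small constant times the second minimum in $\varepsilon_-$, so that $\alpha\le(\Delta+1/n)/16$.

If $\Delta\ge1/n$, then $\alpha\le\Delta$, and Lemma 2 applies. If $\Delta<1/n$, then $\alpha\le1/(8n)$, and we use $W_0$ and $W_u$ instead. Each is within total variation $\alpha$ of the common law. Their samples are thus within $2\alpha n\le1/4$, and Lemma 2 applies again.

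**The sampling term.** Take $T=\lambda/p^2$, and write $\epsilon=e^{-\lambda/(2p^2)}$. Identity (9) now passes through negative Poisson means, which we approximate by signed combinations of positive ones.

Define

$$
\|\xi\|_Q^2=\sum_{x\in\mathbb N^3}\frac{\xi(x)^2}{Q(x)},\qquad \|\nu\|_\lambda^2=\sum_{x\in\mathbb N}\frac{\nu(x)^2}{\pi_\lambda(x)}.
$$

Direct summation gives $\langle\pi_v,\pi_{v'}\rangle_\lambda=e^{(v-\lambda)(v'-\lambda)/\lambda}$ for all real $v,v'$.

For $\tau\in[0,T]$ and $|f|\le|\dot\psi|$, put

$$
X(\nu,\tau,f)=\nu\otimes\int f(w)\,\pi_{w_1-\tau q}\otimes\pi_{w_2-\tau q}\,dw.
$$

Cauchy–Schwarz in $w$ gives

$$
\|X(\nu,\tau,f)\|_Q^2\le\|\nu\|_\lambda^2\int\frac{f^2}\psi\,e^{(\tau q)^2(1/w_1+1/w_2)}\,dw\le\frac{C\|\nu\|_\lambda^2}{d^2}.\tag{10}
$$

Integration by parts gives $(S_1-S_2)Q=\int\dot\psi(w)\,\Pi_{(\lambda,w)}\,dw$. Applying (9) with $u=0$ yields

$$
(S_1-S_2)Q=A_0Z+U,\tag{11}
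$$

where

$$
Z=\int_0^Te^{-\tau}X(\pi_{\lambda-p\tau},\tau,\dot\psi)\,d\tau,\qquad U=e^{-T}X(\pi_{\lambda-pT},T,\dot\psi).
$$

By (10), $\|U\|_Q\le Ce^{-T+p^2T^2/(2\lambda)}/d=C\epsilon/d$. Our choice of $T$ minimizes this exponent.

The span of $\{\pi_v:0<v\le\lambda\}$ is dense for $\|\cdot\|_\lambda$. Indeed, if $\nu$ is orthogonal to it, then the entire function $\sum_x\nu(x)(v/\lambda)^x$ vanishes on $(0,\lambda]$, so $\nu=0$. Moreover, the curve $\tau\mapsto\pi_{\lambda-p\tau}$ is continuous on $[0,T]$.

There are therefore finitely many nodes $v_i\in(0,\lambda]$ and step functions $\ell_i(\tau)$, all depending only on $p$ and $\lambda$, such that

$$
\Big\|\pi_{\lambda-p\tau}-\sum_i\ell_i(\tau)\pi_{v_i}\Big\|_\lambda\le\epsilon\qquad(0\le\tau\le T).
$$

Substituting this approximation into $Z$ gives $Z'$ with $\|Z-Z'\|_Q\le C\epsilon/d$.

Split the coefficients $\ell_i(\tau)\dot\psi(w)$ into positive and negative parts, to obtain $Z'=Z^+-Z^-$. Each of $Z^\pm$ is a nonnegative mixture of laws $\Pi_v$ with $v\in(0,\lambda]\times[d/8,d/3]^2$. They have the same mass $\kappa$, because $\int\dot\psi=0$. By (10) and the bound on $\int|\dot\psi|$, we have $\kappa+\|Z^\pm\|_Q\le C_\lambda/d$, where $C_\lambda\ge1$ depends only on $p$ and $\lambda$.

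Set $u_0=\min(q,\epsilon/C_\lambda)$. For $u\le u_0$, define

$$
W_0=\frac{A_0(Q+uZ^+)}{1+u\kappa},\qquad W_u=\frac{A_u(Q+uZ^-)}{1+u\kappa}.
$$

These are the laws of list models with parameters $0$ and $u$, and with no orphans. Using $A_u-A_0=u(S_1-S_2)$ and (11),

$$
(1+u\kappa)(W_u-W_0)=uA_0(Z-Z')+uU+u^2(S_1-S_2)Z^-.
$$

We measure this in the norm with reference measure $A_0Q$. Cauchy–Schwarz gives $\|A_0\xi\|_{A_0Q}\le\|\xi\|_Q$. Also, $A_0Q$ dominates each of $qQ$, $qS_1Q$ and $qS_2Q$. Hence each of $\xi$, $S_1\xi$ and $S_2\xi$ has norm at most $q^{-1/2}\|\xi\|_Q$. All three terms above are therefore at most $Cu\epsilon/d$ in norm.

Since $u\kappa\le1$, we have $W_0\ge A_0Q/2$, and so

$$
\chi^2(W_u\,\|\,W_0)\le Cu^2\epsilon^2/d^2.
$$

For $\mathrm{Poisson}(n)$ lists, the Kullback–Leibler divergence is at most $n$ times this. Take $u=c\min\big(u_0,\,d/(\epsilon\sqrt n)\big)$ with $c$ small. Pinsker's inequality bounds the total variation distance by $1/4$, and Lemma 2 completes the proof. ∎

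## 7. Related Work

### 7.1 Linkage Error Without Labels

Classical approaches assume conditionally independent field comparisons [2, 10], or a parametric mixture for the matching weights [11]. Robach, Hof and van de Wiel [12] estimate false discoveries with synthetic records, which requires a faithful synthesizer. Auto-FuzzyJoin [13] uses a duplicate-free reference table to estimate precision.

The closest work is that of Dasylva, Goussanou and coauthors [4, 5, 6], which extends [3]. They describe a record's neighbors as one possible match plus a record-specific Poisson count, and we use the same description. They fit finite mixtures by composite likelihood, for finitely many linkage rules and bounded expected neighbor counts.

Their match probability may vary between classes, so their model is not contained in our case $\Delta=0$. However, the instances in Theorem 4 are themselves finite mixtures. Identifiability of finite mixtures therefore gives no uniform guarantee when the number of classes and the dependence are unrestricted. To our knowledge, the signed labels and the minimax rates are new.

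### 7.2 Fairness of Scores

Shahbazi et al. [14] document unfairness in entity matching. Barycenter methods give demographic parity from unlabeled data [15]. Kwegyir-Aggrey et al. [16] study threshold-averaged EO and EOD gaps, and tune their repair on labeled data. Randomized post-processing for EOD is due to Hardt, Price and Srebro [8]. The label-free question for matching scores comes from [1].

### 7.3 Related Techniques

Unbiased corrections with negative weights are familiar from learning with noisy labels [17]. Pseudo-labels outside the label range also appear in learning with hidden correspondences [18].

In quantum optics, classical light produces mixed Poisson counts, and a sign change in their generating function reveals a nonclassical source. Our root is analogous to the nonclassical depth of [19]. Townes [20] studies Poisson mixtures that include negative means.

A $\sqrt n$ degree threshold also arises in detecting a matching planted in a homogeneous random graph [21, 22]. Those works test for the presence of a matching, whereas we estimate its score distribution against an unknown heterogeneous background.

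## 8. Conclusion and Future Work

For duplicate-free files, the number of rivals of a pair can stand in for its label. This makes EO and EOD auditable and enforceable at all thresholds, even when the classes overlap. The accuracy depends on the number of look-alikes, and on the dependence between look-alikes and match scores. We determined both effects up to a polynomial in $\lambda$, in the regime described in Section 6.1.

Several questions remain. The constant in the $\log n$ limit lies between $p^2$ and $p$, and we have not determined it. We do not claim that the excess-risk rate in Theorem 3 is optimal. The lower bounds concern score-based algorithms and use a large right file, so access to record contents, or files of comparable size, might help. Extending the labels to files with duplicates, and measuring $\Delta$ for real matchers, are natural next steps.
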